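# A SECOND-ORDER THEORY OF FREE-FACTOR RANK-ONE RECOVERY IN NONLINEAR LOW-RANK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential rank-one learner can lock each new direction to the top dyad of the gradient, or let both factors move before freezing them. Existing theory for a nonlinear layer covers the locked rule and charges any rotation away from the dyad as extra error. Is the rotation an error at all? We show that it is a correction. In the Gaussian Leaky-ReLU teacher–student model, the locked rule suffers a nonlinear bias θ and a sampling error γ. We prove that both act on the gradient, to leading order, by left and right multiplication of the residual. Such distortions move singular vectors but preserve rank. For a rank-$r$ target spread across the outputs, $r$ free stages on one reused batch therefore reach relative error $\widetilde O(r^3(\theta+\gamma)(\theta+\nu))$, where $\nu^{-2}$ is the stable rank of the column-normalized pretrained matrix. No spectral gap is needed, and one gradient per stage suffices. A lower bound shows that no choice of amplitudes gives the locked rule this accuracy. We also compute the limiting variances of both rules. Their ratio is of order $\min(d,m)$ for a $d\times m$ layer, and the formulas closely match a previously unexplained sixfold experimental gap.

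## 1 INTRODUCTION

Sequential rank-one adaptation trains one piece of a low-rank update at a time and never revisits it. Anonymous (2027), cited below as [A], analyzes this scheme behind a Leaky ReLU. There, each direction is read from the gradient and only its amplitude is fitted. Solvers that train both factors enter through a triangle inequality with a rotation term ([A], Corollary A.1), and bounding that term is left open.

An ablation in [A] points the other way. Freeing the factors lowers the relative error from 0.0654 to 0.0106, although the available bound can only grow. We ask what the rotation removes, and what error remains once it has been removed.

**Problem statement.** The teacher has weight $W_0+\Delta$, with $W_0$ known and $\Delta$ of rank $r$. The learner adds $r$ rank-one updates and freezes each in turn. We compare the final errors of locked and free updates at this common rank.

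**What changes when the factors are free.** In linear regression, an exact rank-one fit lowers the rank of the residual by one, whatever the input covariance. A Leaky ReLU breaks this property, because each output weights the samples by its own activation pattern. We show that these patterns average out when the pretrained columns point in many directions. The empirical gradient is then close to $\widehat\Sigma RD$, where $R$ is the residual, $\widehat\Sigma$ is the sample covariance and $D$ is diagonal. The top dyad is sensitive to $\widehat\Sigma$ and $D$. Rank reduction is not.

**Contributions.**

- We prove this factorization in operator norm, uniformly over data-dependent low-rank residuals (Theorem 4.1).
- We deduce a gap-free, second-order recovery bound for stationary free-factor stages and for an explicit one-gradient rule (Theorem 4.4).
- We show that locked recovery and the rotation term are both first-order (Proposition 4.5), and compute the exact limiting variances (Theorem 4.6).

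## 2 RELATED WORK

**Deflation and greedy low-rank methods.** Rank-one reduction goes back to Wedderburn (1934); see Chu et al. (1995). Alizadeh Vandchali et al. (2025) bound the effect of inexact stages in linear regression under spectral gaps. Su et al. (2026) remove this effect, also in the linear model, by continuing to update earlier components. The greedy guarantees of Shalev-Shwartz et al. (2011) and Axiotis & Sviridenko (2021) concern convex losses and refit after every insertion. We keep earlier components frozen and study a nonconvex loss.

**Gradients in nonlinear fine-tuning.** The closest work is [A]. Its Theorem A.4 gives an error linear in the bias and the sampling error. It requires fresh batches and gaps at every stage, and its envelope can grow geometrically in $r$. We use its population gradient formula, which rests on Cho & Saul (2009). Zhang et al. (2025) prove convergence of joint, preconditioned training for a ReLU layer, where nothing is frozen. Ba et al. (2022) show that the nonlinear part of a first gradient step is small in operator norm for a randomly initialized two-layer network. Our estimate is of that kind, but holds for a deterministic base and along an adaptive path. Treating activation patterns as a mask with a spectral gap is borrowed from matrix completion (Bhojanapalli & Jain, 2014).

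## 3 SETUP AND ALGORITHM

Let $\sigma_\alpha(z)=\max\{z,\alpha z\}$ with $\alpha\in[0,1)$ and the convention $\sigma_\alpha'(0)=1$. Put $\mu=(1+\alpha^2)/2$ and $\beta=(1-\alpha^2)/(1+\alpha^2)$. The rows $x_i$ of $X\in\mathbb R^{N\times d}$ are independent $\mathcal N(0,I_d)$ vectors, with $N\ge3$, and $\widehat\Sigma=X^\top X/N$. For $W^\star=W_0+\Delta\in\mathbb R^{d\times m}$ with $\operatorname{rank}\Delta=r\geq1$, define

$$\mathcal L_N(W)=\frac1{2N}\|\sigma_\alpha(XW)-\sigma_\alpha(XW^\star)\|_F^2,\qquad A(R)=-\frac1\mu\nabla\mathcal L_N(W^\star-R).$$

The columns of $W_0,W^\star,\Delta,R$ are $w_{0,j}\ne0$, $w_j^\star$, $\delta_j$, $h_j$. Let $\bar W_0$ be $W_0$ with its columns normalized. Our parameters are

$$\theta=\max_j\frac{\|\delta_j\|}{\|w_{0,j}\|},\qquad \gamma=\sqrt{\frac{d+m}N},\qquad \nu=\frac{\|\bar W_0\|_2}{\sqrt m},\qquad M=\sqrt m\max_j\|\delta_j\|.$$

Here θ plays the role of the sector angle in [A]. The scale $M$ is comparable to $\|\Delta\|_F$ when the target is spread across the outputs.

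Set $R_0=\Delta$ and $R_k=R_{k-1}-U_k$. At stage $k$, write $W=W^\star-R_{k-1}$, and let $(\hat\sigma,\hat u,\hat v)$ be a top singular triple of $A(R_{k-1})$. A *locked* stage takes $U_k$ proportional to $\hat u\hat v^\top$. A *stationary* stage is any $U_k=ba^\top$ such that:

- **(F1)** $(b,a)$ is Clarke stationary for $(b,a)\mapsto\mathcal L_N(W+ba^\top)$, for example a local minimizer.
- **(F2)** The training loss of no output increases.
- **(F3)** $\mathcal L_N(W+U_k)\le\mathcal L_N(W+\hat\sigma\hat u\hat v^\top)$.

These conditions involve only the training data. Every global stage minimizer satisfies them, with (F2) holding because $a_j$ can be reset to zero. We also analyze an explicit rule.

> **Algorithm 1. One-gradient rotated stage**
> 1. Compute $(\hat\sigma,\hat u,\hat v)$ and solve $\widehat\Sigma b=\hat\sigma\hat u$.
> 2. Choose $a\in\arg\min_a\mathcal L_N(W+ba^\top)$. This consists of $m$ independent piecewise-quadratic line searches.
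> 3. Freeze $U_k=ba^\top$.

A *free* stage is a stationary stage or a stage of Algorithm 1. Unless stated otherwise, all stages use the same batch.

## 4 THEORY

The letters $c,C$ denote positive universal constants that may change between lines, and numbered constants are fixed. Put $L=\log N$. We assume throughout, for a sufficiently small $c_0$, that

$$\sqrt r\,\theta\le c_0,\qquad r^{3/2}L\gamma\le c_0. \tag{1}$$

With $C_1$ large and independent of $c_0$, set

$$\eta=C_1r^{3/2}L^2(\theta+\gamma)(\theta+\nu)M,\qquad \lambda=C_1\sqrt r\,L\gamma .$$

All proofs are in Appendix A.

### 4.1 A multiplicative residual surrogate

Let $P$ project onto the column space of Δ, and write $R^\perp=(I-P)R$. Put $\rho_j=\min\{M/\sqrt m,\ \theta\|w_{0,j}\|\}\ge\|\delta_j\|$ and

$$\mathcal R=\{R:\ \operatorname{rank}R\le2r,\ \ \|h_j\|\le150\rho_j\text{ for all }j\}.$$

For $R\in\mathcal R$, let $w_j=w_j^\star-h_j$ and $\vartheta_j=\angle(w_j,w_j^\star)$. Define

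$$D(R)=\operatorname{diag}(1-c_\alpha q_j),\qquad q_j=\frac{\|w_j^\star\|\sin\vartheta_j}{\|w_j\|},\qquad c_\alpha=\frac{(1-\alpha)^2}{\pi(1+\alpha^2)}.$$

The map $D$ is continuous, and $\|D(R)-I\|_2\le C\theta$.

**Theorem 4.1 (Gradient factorization).** *With probability at least $1-N^{-6}$, we have $\|\widehat\Sigma-I\|_2\le\lambda$ and*

$$\|A(R)-\widehat\Sigma\,R\,D(R)\|_2\le\eta+\lambda\|R^\perp\|_F\qquad\text{for all }R\in\mathcal R.$$

The sampling error of [A] has become the left factor, and the nonlinear bias the right factor.

### 4.2 Rank reduction and multi-stage recovery

Write $\ell_j(h)=N^{-1}\|\sigma_\alpha(Xw_j^\star)-\sigma_\alpha(X(w_j^\star-h))\|^2$.

**Lemma 4.2 (Column control).** *With probability at least $1-N^{-6}$, for all $j$ and $h$,*

$$\tfrac1{400}\min\{\|h\|,\|w_j^\star\|\}^2\le\ell_j(h)\le2\|h\|^2.$$

*Consequently, along free stages, column $j$ of $R_k$ has norm at most $30\|\delta_j\|$, and $\|R_l\|_F\le30\|R_k\|_F$ for $l\ge k$.*

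**Proposition 4.3 (One-stage rank reduction).** *Work on these two events. Suppose that stages $1,\dots,k$ are free, $k\le r$, and $\|R_{k-1}\|_2\ge C_2\sqrt r\,\eta$. Write $U_k=s_kuv^\top$ with unit $u,v$ and $s_k\geq 0$, and put $e_k=\eta+\lambda(\|R_{k-1}^\perp\|_F+\|R_k^\perp\|_F)$. Then $s_k\ge\|R_{k-1}\|_2/20$, and there is a vector $z$ with*

$$v^\top z=1,\qquad\|z-v\|^2\le\frac1{4r},\qquad\|R_kz\|+\|R_k^\top\widehat\Sigma u\|\le Ce_k. \tag{2}$$

Thus the residual acquires a new approximate null vector on each side. The update need not be close to any singular component of Δ.

**Theorem 4.4 (Second-order recovery).** *With probability at least $1-N^{-5}$, every sequence of free stages satisfies*

$$\Big\|\Delta-\sum_{l\le k}U_l\Big\|_F\le Cr^3\log^2\!N\;(\theta+\gamma)(\theta+\nu)\,M\qquad\text{for all }k\ge r.$$

**Reading the bound.** The factor $\theta+\gamma$ is the first-order error of the gradient. Freeing the factors multiplies it by $\theta+\nu$. Take $r$ fixed, $d\asymp m$, $\|\bar W_0\|_2=O(1)$, $\theta=O(d^{-1/2})$ and $M\asymp\|\Delta\|_F$. The relative error is then $\widetilde O(N^{-1/2}+d^{-1})$ once $N\gtrsim d\log^2N$. The dimension has left the sampling term.

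### 4.3 The cost of the lock

Let $\mathcal V$ be the row space of Δ. Let χ be the minimum of $\operatorname{dist}(D(\Delta)v,\mathcal V)$ over unit $v\in\mathcal V$.

**Proposition 4.5 (Locked recovery is first-order).** *Let $d\ge10r$, and let $(\hat\sigma,\hat u,\hat v)$ be the first-stage triple. With probability at least $1-N^{-5}-e^{-d/25}$, the following hold.*

1. *If the column and row spaces of $\widehat\Delta$ lie in $r$-dimensional subspaces containing $\hat u$ and $\hat v$, respectively, then*
$$\|\Delta-\widehat\Delta\|_2\ge\sigma_r(\Delta)\Big[c\big(\sqrt{d/N}+\chi\big)-C\eta/\sigma_1(\Delta)\Big].$$
2. *Every free first stage has rotation $\|U_1-\hat\sigma\hat u\hat v^\top\|_F\ge c\,\sigma_1(\Delta)\sqrt{d/N}-C\eta$.*

Part 1 covers $r$ locked stages with any amplitudes, with or without backfitting or fresh batches.

**A separating example.** Let $d=2m$, and give $W_0$ orthonormal columns. Let $\Delta=\sum_{k\le r}u_ka_k^\top$, with the $u_k$ orthonormal and orthogonal to the columns of $W_0$. Give the $a_k$ disjoint supports of even size $m/r$, with half the entries on each support equal to θ and half equal to $\theta/2$. Then $q_j=\|\delta_j\|$ at $R=\Delta$, and $\chi=c_\alpha\theta/5$.

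Fix $r$ and α, and take $\theta=d^{-1/2}$. For large $d$ and every polynomially bounded $N$ satisfying (1), the relative errors are

$$\text{locked: }\ \Omega\big(\sqrt{d/N}+d^{-1/2}\big),\qquad\text{free: }\ \widetilde O\big(N^{-1/2}+d^{-1}\big).$$

The next result gives exact constants for small shifts.

**Theorem 4.6 (Limiting variances).** *Fix $W_0$ and $\bar\Delta=\sum_{k\le r}\sigma_ku_kv_k^\top$ with singular values $\sigma_1>\dots>\sigma_r>0$. Let $\Delta=\epsilon\bar\Delta$, where $N\to\infty$ and $\epsilon N\to0$. Run either global free-stage minimizers or locked stages with exact line search.*

*Then $\sqrt N R_r/\epsilon$ converges in law to a centered Gaussian matrix $Z$, and $\mathbb E\|Z\|_F^2$ is the same for fresh and reused batches. Its average over independent uniform signs of the columns of $W_0$ and Haar-distributed $(v_k)$ is*

$$V_{\rm free}=\frac{\beta^2}{m+2}\sum_{k=1}^rn_k\sum_{q>k}\sigma_q^2,$$

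$$V_{\rm lock}=V_{\rm free}+\sum_{k=1}^r\sigma_k^2\Big[d-r+k-1+\frac{3\beta^2(n_k-1)}{m+2}\Big],$$

*where $n_k=d+m-2r+2k-1$.*

For fixed $r\ge2$, slope and spectrum, $V_{\rm lock}/V_{\rm free}\asymp\min(d,m)$.

The term $\gamma\nu M$ in Theorem 4.4 cannot be removed. Take $r=2$, orthonormal base columns, and $v_1,v_2$ with entries $\pm m^{-1/2}$. Then $M=\|\Delta\|_F$ and $\nu=m^{-1/2}$. Equation (9) below gives the sign-averaged variance $\beta^2\sigma_2^2(d+m-3)/m\asymp\beta^2N\gamma^2\nu^2\sigma_2^2$.

## 5 COMPARISON WITH REPORTED EXPERIMENTS

We ran no new experiments. The table evaluates $\sqrt{V/N}/\|\bar\Delta\|_F$ for the large suite of [A], where $d=128$, $m=96$, $r=8$, $N=32768$ and $\alpha=0.05$. No parameter is fitted.

| Rule and spectrum | Theorem 4.6 | Reported in [A], Table 2 and Appendix B.5 |
|---|---|---|
| Free, mild | 0.0101 | 0.0106 ± 0.0004 |
| Locked, mild | 0.0633 | 0.0647 ± 0.0024 (fresh), 0.0638 ± 0.0018 (reused), 0.0654 ± 0.0015 (ablation) |
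| Locked, flat | 0.0646 | 0.0650 ± 0.0012 (fresh), 0.0649 ± 0.0015 (reused) |
| Locked, steep | 0.0624 | 0.0351 ± 0.0015 (fresh), 0.0354 ± 0.0022 (reused) |

The first three rows agree within 5%, and the theorem also predicts that fresh batches bring no gain. The last row does not agree. There $\sigma_8/\sigma_1\approx0.011$ lies well below $\sqrt{d/N}\approx0.063$, so late stages can repair early errors instead of fitting the last components. This does not occur in the limit of Theorem 4.6.

The comparison is only indicative. The experimental shift is not infinitesimal, and [A] does not state the law of $W_0$ or of the singular vectors.

## 6 DISCUSSION

The rotation term is at least of the order of the locked sampling error, so adding it to a locked bound cannot give the free rate. Algorithm 1 shows what a useful rotation does. The linear solve undoes $\widehat\Sigma$, and the per-output amplitudes undo $D$.

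Global stage minimizers are also equivariant under invertible linear maps of the input. For them, Theorem 4.4 holds under any nonsingular $\mathcal N(0,\Sigma)$, with all weight matrices replaced by their products with $\Sigma^{1/2}$. Top-dyad recovery, by contrast, needs covariance control ([A], Proposition 4.2).

## 7 LIMITATIONS AND FUTURE WORK

The results concern one layer, Gaussian inputs, noiseless labels and small columnwise shifts. The gain disappears if the base has bounded stable rank or the target sits on a few outputs. Condition (1) involves $d+m$, whereas [A] needs only logarithmic dependence on $m$. We have not optimized the factor $r^3\log^2N$, and only the term $\gamma\nu$ is shown to be necessary. We do not prove that Adam reaches a point satisfying (F1)–(F3).

## A PROOFS OF MAIN THEORY RESULTS

We use the following standard facts.

- **(T1) Gaussian matrices.** For an $n\times p$ standard Gaussian matrix, each of the bounds $\sigma_1\le\sqrt n+\sqrt p+t$ and $\sigma_p\ge\sqrt n-\sqrt p-t$ fails with probability at most $e^{-t^2/2}$ (see Vershynin, 2012).
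- **(T2) Schur's inequality.** $\|S\circ(EF^\top)\|_2$ is at most $\|S\|_2$ times the largest row norms of $E$ and $F$.
- **(T3) Matrix Chernoff.** Suppose that $S$ has $N\ge m$ i.i.d. rows $g\in[-1,1]^m$. Then $\|S\|_2^2\le C(N\|\mathbb Egg^\top\|_2+mL)$ with probability at least $1-N^{-12}$ (Tropp, 2012).
- **(T4) Symmetrization.** Suppose that every $g$ in a class has $\operatorname{Var}g(x)\le t^2/(8N)$, and let $\varepsilon_i$ be independent uniform signs. Then (van der Vaart & Wellner, 1996, Lemma 2.3.7)
$$\mathbb P\Big(\sup_g\Big|\sum_i(g(x_i)-\mathbb Eg)\Big|>t\Big)\le4\,\mathbb P\Big(\sup_g\Big|\sum_i\varepsilon_ig(x_i)\Big|>t/4\Big).$$
- **(T5) Warren's bound.** Any $n$ quadratic polynomials in $k\le n$ variables take at most $(16en/k)^k$ sign vectors in $\{-,0,+\}^n$ (Goldberg & Jerrum, 1995).

### A.1 Proof of Theorem 4.1

For $z=x^\top w_j^\star$ and $t=x^\top h_j$, define

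$$\phi_j(x;R)=\mu^{-1}\big(\sigma_\alpha(z)-\sigma_\alpha(z-t)\big)\sigma_\alpha'(z-t)-t .$$

Secant slopes and derivatives of $\sigma_\alpha$ lie in $[\alpha,1]$. Hence

$$|\phi_j|\le\beta|t|,\qquad\text{and}\qquad\phi_j=\beta\operatorname{sign}(z)\,t\ \text{ if }|z|>|t|. \tag{3}$$

With $\Phi(R)=[\phi_j(x_i;R)]_{ij}$, we have $A(R)=\widehat\Sigma R+X^\top\Phi(R)/N$. Let $F(R)$ be $X^\top\Phi(R)/N$ minus its expectation at fixed $R$.

**Step 1: the mean.** By [A], Appendix A.3, column $j$ of $\mathbb EA(R)$ equals

$$h_j-c_\alpha(\vartheta_jw_j^\star-q_jw_j)=(1-c_\alpha q_j)h_j+c_\alpha(q_j-\vartheta_j)w_j^\star .$$

Let Ω have columns $\omega_j=w_j^\star/\|w_j^\star\|$. Each is within $2\theta$ of the corresponding column of $\bar W_0$, so $1\le\|\Omega\|_2\le\sqrt m(\nu+2\theta)$.

Put $\psi_j=c_\alpha(q_j-\vartheta_j)\|w_j^\star\|$. We have $\vartheta_j\le C\|h_j\|/\|w_j^\star\|\le C\theta$. Therefore

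$$|\psi_j|\le\|w_j^\star\|\big(\sin\vartheta_j\,\|h_j\|/\|w_j\|+\vartheta_j^3\big)\le C\theta\|h_j\|\le C\theta M/\sqrt m.$$

Writing $D=D(R)$, we obtain

$$A(R)-\widehat\Sigma RD=(\widehat\Sigma-I)R(I-D)+\Omega\operatorname{diag}(\psi_j)+F(R). \tag{4}$$

The middle term has norm at most $C\theta(\theta+\nu)M$.

**Step 2: an event that does not depend on $R$.** Put $p=r(d+m)$ and $K=C\sqrt{r+L}$. Define the $N\times m$ matrices

$$S_{ij}=\operatorname{sign}(x_i^\top\omega_j),\qquad B_{ij}=\mathbf 1\{|x_i^\top\omega_j|\le600K\theta\}.$$

Let $\mathcal E$ be the event on which

$$\|\widehat\Sigma-I\|_2\le C\gamma\sqrt L,\qquad\max_i\|Px_i\|\le K,\qquad\max_i\|x_i\|^2\le C(d+L),$$

$$\max_{|J|\le p}\|X_J\|_2\le C\sqrt{pL},\qquad\|S\|_2+\|B\|_2\le C\sqrt{Nm}\,(\nu+K\theta).$$

Here $X_J$ consists of the rows indexed by $J$. We claim that $\mathbb P(\mathcal E)\ge1-N^{-10}$. The first four bounds follow from (T1) and union bounds.

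For the last, let $|g|\le1$ have orthonormal Hermite coefficients $\hat g_n$. Mehler's formula gives

$$\big[\mathbb E\,g(x^\top\omega_j)g(x^\top\omega_l)\big]_{jl}=\hat g_0^2\,\mathbf 1\mathbf 1^\top+\sum_{n\ge1}\hat g_n^2(\Omega^\top\Omega)^{\circ n}.$$

By (T2), this matrix has norm at most $m\hat g_0^2+\|\Omega\|_2^2$. We have $\hat g_0=0$ for $S$ and $\hat g_0\le600K\theta$ for $B$. Now apply (T3), using $mL\le N\le N\|\Omega\|_2^2$.

On $\mathcal E$, the first term of (4) has norm at most $C\sqrt L\,\gamma\theta M$.

**Step 3: averaging over outputs.** Work on $\mathcal E$. Split $t=t^\parallel+t^\perp$, where $t^\parallel=x_i^\top Ph_j$. Then $|t^\parallel|\le\bar t_j:=150K\rho_j$. By (3),

$$|\Phi_{ij}-\beta S_{ij}t^\parallel|\le|t^\perp|+2|t|\,\mathbf 1\{|z|\le|t|\}\le5|t^\perp|+4\bar t_jB_{ij}.$$

For the second inequality, either $|t|\le2\bar t_j\le600K\theta\|w_j^\star\|$, or else $|t|\le2|t^\perp|$.

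Entrywise domination by a nonnegative matrix bounds the operator norm. Applying (T2) to $S\circ(XPR)$ therefore gives, for all $R\in\mathcal R$,

$$\|\Phi(R)\|_2\le\frac{CKM}{\sqrt m}(\|S\|_2+\|B\|_2)+5\|XR^\perp\|_F\le\sqrt N\,\zeta(R), \tag{5}$$

where

$$\zeta(R):=C\big[(r+L)(\theta+\nu)M+\|R^\perp\|_F\big]\ \ge\ M/\sqrt m .$$

**Step 4: averaging over samples.** For $R\in\mathcal R$ and unit $v$, put $f(x)=\langle\phi(x;R),v\rangle/\zeta(R)$ and $\mathbf f=(f(x_i))_{i\le N}$. On $\mathcal E$, (5) gives $\|\mathbf f\|^2\le N$. In all cases $|f(x)|\le C\sqrt m\|x\|$. Splitting on $\mathcal E$ and using Cauchy–Schwarz off it,

$$\mathbb E[f(x)^2\|x\|^2]=\mathbb E\,\frac1N\sum_if(x_i)^2\|x_i\|^2\le C(d+L)+Cmd^2N^{-5}\le C(d+L).$$

Hence (T4) applies to the functions $f(x)\,u^\top x$ with $\|u\|=1$, at level $t=C\sqrt{Np}\,L$. It remains to bound $\sup_f\|X^\top(\varepsilon\circ\mathbf f)\|$ for fixed $X\in\mathcal E$.

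*A net.* Parametrize $R/M$ by two factors with $2r$ columns and bounded Frobenius norms. This uses $2p$ variables. By (T5), $X(W^\star-R)$ has at most $N^{Cp}$ sign patterns. If $R$ and $R'$ share a pattern, then $\|\Phi(R)-\Phi(R')\|_F\le\|X(R-R')\|_F$, since each entry is affine in $t$ with slope $\pm\beta$. For such pairs,

$$\|\mathbf f-\mathbf f'\|\le C\sqrt{Nm}\,\big(\|R-R'\|_F/M+\|v-v'\|\big).$$

Lay a grid of mesh $N^{-C}$ on the factors and on $v$. Choose one admissible point in each nonempty intersection of a cell with a pattern. This gives a Euclidean 1-net of the vectors $\mathbf f$, of size $N^{Cp}$. Passing to it changes the supremum by at most $\|X\|_2\le2\sqrt N$.

*One net point.* The $p$ entries of $\mathbf f$ that are largest in magnitude contribute at most $C\sqrt{pL}\cdot\sqrt N$. The remainder $\mathbf g$ satisfies $g_i^2\le N/p$ and $\sum_ig_i^2\le N$. So $(pg_i^2/N)_i$ is a convex combination of indicators of sets of size at most $p$. For unit $u$, it follows that

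$$\sum_ig_i^2(u^\top x_i)^2\le\frac Np\max_{|J|\le p}\|X_J\|_2^2\le CNL .$$

Apply Hoeffding's inequality, with a union bound over the net and over a $\frac12$-net of the unit sphere in $\mathbb R^d$. The supremum is at most $C\sqrt{Np}\,L$ with conditional probability at least $1-N^{-10}$.

By (T4), with probability at least $1-8N^{-10}$,

$$\|F(R)\|_2\le C\sqrt r\,\gamma L\,\zeta(R)\qquad\text{for all }R\in\mathcal R.$$

Inserting the three bounds into (4) proves the theorem. ∎

### A.2 Proof of Lemma 4.2

The upper bound holds because $\sigma_\alpha$ is 1-Lipschitz and $\|\widehat\Sigma\|_2\le2$ with the required probability.

For the lower bound we use the small-ball method (Koltchinskii & Mendelson, 2015). The set

$$\{x:\ x^\top w_j^\star\ge\|w_j^\star\|/10,\ \ |x^\top h|\ge\|h\|/10\}$$

has Gaussian measure at least $0.46-0.08$. These sets form a class of VC dimension $O(d)$. By the VC inequality and (1), with probability at least $1-N^{-10}$ each of them contains at least $N/4$ samples. On those samples,

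$$|\sigma_\alpha(z)-\sigma_\alpha(z-t)|\ge\min\{z,|t|\}\ge\tfrac1{10}\min\{\|w_j^\star\|,\|h\|\}.$$

This proves the lower bound.

It follows that if $\ell_j(h')\le\ell_j(h)$ and $30\|h\|<\|w_j^\star\|$, then $\|h'\|\le30\|h\|$. Free stages never increase $\ell_j$, by (F2) or because $a_j=0$ is feasible in Algorithm 1. Apply the implication first with $h=\delta_j$, and then with $h$ equal to column $j$ of $R_k$. ∎

### A.3 Proof of Proposition 4.3

Write $R=R_{k-1}$, $\Lambda=\|R\|_2$ and $\xi=\theta+\sqrt r\lambda+\eta/\Lambda$. Taking $c_0$ small and $C_2$ large makes $\sqrt r\,\xi$ as small as we wish. Lemma 4.2 gives $R,R_k\in\mathcal R$ and $e_k\le C\xi\Lambda$. Theorem 4.1 gives

$$\|A(R')-R'\|_2\le C\xi(\Lambda+\|R'\|_2)\qquad(R'\in\mathcal R). \tag{6}$$

In particular, $\hat\sigma=(1+O(\xi))\Lambda$.

**Kinks.** For almost all $(b,a)$, the gradient of the stage loss is $-\mu(Aa,A^\top b)$, where $A=A(R-ba^\top)$. The Clarke subdifferential is the convex hull of limits of gradients taken off any null set (Clarke, 1983, Theorem 2.5.1). Factors near those of $U_k$ give residuals in $\mathcal R$. The bound of Theorem 4.1 survives limits and convex combinations.

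So (F1) yields a matrix $G$ with

$$\|G-\widehat\Sigma R_kD(R_k)\|_2\le e_k,\qquad G^\top b=0,\qquad Ga=0. \tag{7}$$

For Algorithm 1, the same argument in the variable $a$ alone gives the first two relations. In both cases,

$$\|R_k^\top\widehat\Sigma b\|\le Ce_k\|b\|. \tag{8}$$

**Stationary stages.** By (3), each column of $A(R)$ has norm at most $2\|\widehat\Sigma\|_2\|h_j\|\le4\|h_j\|$. Since $\hat\sigma\hat v=A(R)^\top\hat u$, the path $R-t\hat u\hat v^\top$ stays in $\mathcal R$ for $0\le t\le\hat\sigma$. By (6), the locked update lowers $\mathcal L_N/\mu$ by

$$\int_0^{\hat\sigma}\hat u^\top A(R-t\hat u\hat v^\top)\hat v\,dt\ge\int_0^{\hat\sigma}(\hat\sigma-t-C\xi\Lambda)\,dt\ge\Lambda^2/5 .$$

The segment from $R$ to $R_k$ also lies in $\mathcal R$, so (6) shows that $U_k$ lowers $\mathcal L_N/\mu$ by at most $2s_k(\Lambda+s_k)$. Condition (F3) then forces $s_k\ge\Lambda/20$.

Take $z=Dv/(v^\top Dv)$ with $D=D(R_k)$. Then $\|z-v\|\le C\theta$, and $Gv=0$ in (7) gives $\|R_kz\|\le Ce_k$. Together with (8), this is (2).

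**Algorithm 1.** Put $z_0=D(R)\hat v=\hat v+O(\xi)$. Since $b=\widehat\Sigma^{-1}A(R)\hat v$, Theorem 4.1 gives $b=Rz_0+O(e_k)$. Also $\|b\|=(1+O(\xi))\Lambda$. Substituting $R_k=R-ba^\top$ in (8) gives

$$a=\frac{R^\top\widehat\Sigma b}{b^\top\widehat\Sigma b}+O(e_k/\Lambda).$$

Thus $a^\top z_0=1+O(e_k/\Lambda)$, and $R_kz_0=Rz_0-(a^\top z_0)b=O(e_k)$.

Next, $\widehat\Sigma b=\hat\sigma\hat u$, and (6) gives $R^\top\hat u=\hat\sigma\hat v+O(\xi\Lambda)$. Hence $a=\hat v+O(\xi)$. It follows that $s_k=\|a\|\|b\|\ge\Lambda/2$, and that $z=z_0/(v^\top z_0)$ satisfies (2). ∎

### A.4 Proof of Theorem 4.4

We show that some $k\le r$ has $\|R_k\|_2\le C_4r\eta$, for a large constant $C_4\ge C_2$. This suffices. That residual has rank at most $2r$, so Lemma 4.2 gives $\|R_l\|_F\le Cr^{3/2}\eta$ for every $l\ge r$.

Suppose that no such $k$ exists. Then Proposition 4.3 applies at stages $1,\dots,r$.

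**Leakage out of the target's column space.** Put $\pi_k=\|R_k^\perp\|_F$, so that $\pi_0=0$. Since $v^\top z=1$,

$$R_k=R_{k-1}(I-zv^\top)+R_kz\,v^\top .$$

A nontrivial projection and its complement have equal norms, so $\|I-zv^\top\|_2\le\|z\|\le1+1/(8r)$. Multiplying by $I-P$ gives

$$\pi_k\le\Big(1+\frac1{8r}\Big)\pi_{k-1}+C\eta+C\lambda(\pi_{k-1}+\pi_k).$$

As $r\lambda\le C_1c_0$ is small, $\pi_k\le(1+1/r)\pi_{k-1}+C\eta$. Hence $\pi_k\le Cr\eta$ and $e_k\le2\eta$ for all $k\le r$.

**Each stage removes one singular value.** Put $Q_k=\widehat\Sigma^{1/2}R_k$ and $\tau_k=\sigma_{r-k+1}(Q_k)$, so that $\tau_0=0$. Let $y$ be the unit vector along $\widehat\Sigma^{1/2}u$. Then $Q_{k-1}=Q_k+s'yv^\top$ with $s'\ge s_k/\sqrt2$. Define

$$Q'=(I-yy^\top)Q_k(I-zv^\top),\qquad\widetilde Q=Q'+s'yv^\top .$$

By (2), $\|Q'-Q_k\|_2=\|\widetilde Q-Q_{k-1}\|_2\le C\eta$. Moreover, $y^\top Q'=0$ and $Q'z=0$.

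Let $i=r-k+1$ and $\varsigma=\min\{\sigma_i(Q'),s_k/2\}$, and suppose that $\varsigma>0$. Let the columns of $V$ be $i$ leading right singular vectors of $Q'$. Then

$$\widetilde Q^\top\widetilde Q=Q'^\top Q'+s'^2vv^\top\succeq\varsigma^2(VV^\top+2vv^\top).$$

Since $V^\top z=0$, the vector $g=V^\top v=V^\top(v-z)$ has $\|g\|^2\le1/(4r)$. The nonzero eigenvalues of $VV^\top+2vv^\top$ are those of the Gram matrix

$$\begin{pmatrix}I_i&\sqrt2g\\\sqrt2g^\top&2\end{pmatrix}\succeq(1-2\|g\|^2)\,I_{i+1}.$$

Thus $\varsigma\le(1+1/r)\,\sigma_{i+1}(\widetilde Q)$, which also holds when $\varsigma=0$. Weyl's inequality now gives

$$\min\{\tau_k,\ s_k/2\}\le(1+1/r)\,\tau_{k-1}+C_3\eta,$$

where $C_3$ does not depend on $C_4$.

Choose $C_4\ge120C_3$, so that $s_k/2>3C_3r\eta$. By induction, the minimum is always $\tau_k$, and

$$\tau_k\le C_3\eta\sum_{l=0}^{k-1}(1+1/r)^l\le3C_3r\eta .$$

At $k=r$ this gives $\|R_r\|_2\le2\tau_r\le6C_3r\eta$, a contradiction. ∎

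### A.5 Proof of Proposition 4.5

Write $\sigma_1=\sigma_1(\Delta)$. We may assume $\eta\le\sigma_1/10$, since otherwise both bounds are negative. Then $\hat\sigma\ge0.8\sigma_1$. Applying Theorem 4.1 at $R=\Delta$ to the singular vector equations gives

$$\hat u=\widehat\Sigma q+O(\eta/\sigma_1),\qquad\hat v=D(\Delta)q'+O(\eta/\sigma_1).$$

Here $q=\Delta D(\Delta)\hat v/\hat\sigma$ lies in the column space of Δ, and $q'=\Delta^\top\widehat\Sigma\hat u/\hat\sigma$ lies in $\mathcal V$. Both have norm at least $1/3$.

Split $X=(X_1,X_2)$ along $P$ and $I-P$. Given $X_1$, the block $X_2^\top X_1/N$ of $\widehat\Sigma$ equals $\Gamma(X_1^\top X_1)^{1/2}/N$ for a standard Gaussian $(d-r)\times r$ matrix Γ. By (T1) with $t=0.3\sqrt d$, we have $\sigma_r(\Gamma)\ge0.33\sqrt d$ with probability at least $1-e^{-d/25}$. Hence $\|(I-P)\widehat\Sigma q\|\ge\frac15\sqrt{d/N}\,\|q\|$, and

$$\|(I-P)\hat u\|\ge c\sqrt{d/N}-C\eta/\sigma_1,\qquad\operatorname{dist}(\hat v,\mathcal V)\ge\chi/3-C\eta/\sigma_1 .$$

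Let $P'$ project onto the $r$-dimensional space that contains $\hat u$ and the columns of $\widehat\Delta$. Orthogonal projections of equal rank satisfy $\|(I-P')P\|_2=\|(I-P)P'\|_2$. Therefore

$$\|\Delta-\widehat\Delta\|_2\ge\|(I-P')\Delta\|_2\ge\sigma_r(\Delta)\,\|(I-P)\hat u\|.$$

Averaging this with its analogue for rows proves part 1.

For part 2, the bound is nonpositive unless $\sigma_1\ge C_2\sqrt r\,\eta$. In that case, the leakage estimate of A.4 at $k=1$ gives $\|(I-P)U_1\|_F=\pi_1\le C\eta$. The rotation is at least $\hat\sigma\|(I-P)\hat u\|-\pi_1$. ∎

### A.6 Proof of Theorem 4.6

**Reduction to a quadratic loss.** No stage increases the loss on its own batch. By the two-sided bound of Lemma 4.2, all residuals are therefore $O(\epsilon)$ with probability tending to one. Since $\epsilon N\to0$, with probability tending to one no sample changes its activation pattern within distance $O(\epsilon)$ of $W_0$. In that region the loss is $\frac\mu2\langle R,\mathcal HR\rangle$, where

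$$\mathcal HR=\frac1N\sum_ix_i\big[(\mathbf 1+\beta g(x_i))\circ R^\top x_i\big]^\top,\qquad g(x)=\operatorname{sign}(W_0^\top x).$$

The term containing $g$ is odd in $x$, so $\mathbb E\mathcal H=I$. Write $\mathcal H=I+N^{-1/2}\mathcal Z$. By the central limit theorem, $\mathcal Z$ has a Gaussian limit.

**Linearization.** Divide all residuals by ε, and put $\bar\Delta_{>k}=\sum_{q>k}\sigma_qu_qv_q^\top$. At $\mathcal H=I$, both rules return $\sigma_ku_kv_k^\top$ at stage $k$. This solution is unique and nondegenerate because $\sigma_k>\sigma_{k+1}$. By the implicit function theorem, the updates depend smoothly on the stage operators $\mathcal H$ near $I$. Hence

$$R_k=\bar\Delta_{>k}+N^{-1/2}Y_k+O_P(N^{-1}),$$

with $Y_0=0$ and $Y_k$ linear in the operators $\mathcal Z$.

Use coordinates in orthonormal bases that extend $(u_k)$ and $(v_k)$. Since $U_k$ has rank one, $Y_k-Y_{k-1}$ is supported on row $k$ and column $k$. Define

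$$\mathcal K_k=\{(k,k)\}\cup\{(l,k),(k,l):\ l<k\text{ or }l>r\},\qquad|\mathcal K_k|=n_k .$$

These sets are disjoint. Later stages do not change the entries in $\mathcal K_k$, and $Y_r$ vanishes outside their union.

For a free stage, $\mathcal HR_k$ annihilates both factors of $U_k$. The rows and columns of $\bar\Delta_{>k}$ with index at most $k$ or greater than $r$ vanish. Taking first-order terms therefore gives

$$Y_k=-\mathcal Z\bar\Delta_{>k}\quad\text{on }\mathcal K_k .$$

For a locked stage, line search gives the same equation at $(k,k)$. The matrix $\mathcal HR_{k-1}-\hat\sigma\hat u\hat v^\top$ annihilates $\hat u$ and $\hat v$, which gives

$$Y_k=-\mathcal Z\bar\Delta_{>k-1}\quad\text{on }\mathcal K_k\setminus\{(k,k)\}.$$

Thus $Y_r$ has a Gaussian limit. Each entry involves the batch of a single stage, so its variance does not depend on whether batches are reused.

**Variances.** Let $y_l=u_l^\top x$ and $t=\bar\Delta_{>j}^\top x=\sum_{q>j}\sigma_qy_qv_q$. One sample contributes $y_l\,v_n^\top t+\beta y_l\,v_n^\top(g\circ t)$ to entry $(l,n)$ of $\mathcal H\bar\Delta_{>j}$. The first summand is even in $x$ and the second is odd, so they are uncorrelated.

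Under random signs of the base columns, $g$ is uniform on $\{\pm1\}^m$ given $x$. The sign-averaged variance is therefore

$$\mathbf 1\{j<n\le r\}\,\sigma_n^2\operatorname{Var}(y_ly_n)+\beta^2\sum_{q>j}\sigma_q^2\,\mathbb E[y_l^2y_q^2]\sum_{i=1}^mv_{n,i}^2v_{q,i}^2 . \tag{9}$$

Here $\mathbb E[y_l^2y_q^2]=1+2\cdot\mathbf 1\{l=q\}$, and the Haar average of the last sum is $(1+2\cdot\mathbf 1\{n=q\})/(m+2)$.

On $\mathcal K_k$, an index $q$ with $k<q\le r$ equals neither $l$ nor $n$. It contributes $\beta^2\sigma_q^2/(m+2)$ to each of the $n_k$ entries. For $j=k$ there is no other contribution, and summing gives $V_{\rm free}$.

For $j=k-1$, the extra index $q=k$ adds $3\beta^2\sigma_k^2/(m+2)$ to each of the $n_k-1$ off-diagonal entries. The first term of (9) adds $\sigma_k^2$ to each of the $d-r+k-1$ entries $(l,k)$ with $l\ne k$. Summing gives $V_{\rm lock}$. ∎
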